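# Noisy Single-Snapshot Virtual Array Completion With Random Sources: Thresholds for Nested Arrays and Other Unions of Uniform Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without noise, one snapshot of a nested array with $P$ sensors determines its virtual uniform linear array (ULA) for up to $P/2$ real-amplitude sources. We determine how many sources can be handled in Gaussian noise, when the spatial frequencies are independent and uniform and the amplitudes follow a regular, symmetric law bounded away from zero and infinity. The results cover arrays that consist of a bounded number of ULAs of comparable lengths and satisfy a beampattern condition. For $K=o(P/\log^2P)$ sources and noise variance $o(P/\log P)$, one explicit number $\Lambda$ governs the outcome. If $\Lambda\to0$, a polynomial-time estimator has vanishing normalized error. If $\Lambda\to\infty$, no estimator is asymptotically better than outputting zero. At a fixed ratio of total signal power to noise power, and for equal-power sources with random signs or phases, the nested array has threshold $K\asymp P^{1/2}$ for completion and $K\asymp P^{1/3}$ for locating every source. A third ULA inside the same aperture raises the completion threshold to $P^{3/4}$.**

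***Index Terms*—Sparse arrays, nested arrays, array interpolation, minimum mean square error, phase transitions.**

## I. Introduction

Nested and coprime arrays span an aperture of order $P^2$ with $P$ sensors [1], [2]. In applications such as automotive radar, this aperture must be exploited from a single snapshot, often by interpolating the missing sensors [3]. Sarangi, Hücümenoğlu and Pal [4] proved that noiseless rank minimization completes the nested virtual array for all configurations of $K$ real-amplitude sources if and only if $K\le P/2$. They left open how the outer ULA controls the error in noise. Rajamäki et al. [5] then bounded the noisy error for a single source through the beampattern. The standard guarantees for many sources [6], [7] use random sensor positions and do not cover nested arrays.

We show that the limit for many random sources is set by *pairing*. Each ULA sees the sources with its own aliasing and without labels, and the aperture is useful only if these views can be matched. Pairing is a familiar step in undersampled frequency estimation [8], where a third channel has been proposed to remove mismatches [9].

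The matching of given noisy lists has its own theory. For two lists of $n$ points in fixed dimension $d$ with noise level $\sigma$, Kunisky and Niles-Weed [10] showed that $n\sigma^d$ and $n^2\sigma^d$ govern almost exact and exact maximum likelihood matching. Several lists are treated in [11], [12]. In particular, Wang and Hu [12] express the threshold through shared information, a minimum over partitions of the lists that goes back to [13]. Our criterion has this partition form, and our nested exponents parallel those of [10].

An array, however, does not receive lists. It receives a coherent superposition of off-grid sources, some of which its ULAs cannot resolve. An estimator such as Toeplitz completion uses all sensors jointly and never pairs anything. Impossibility results for lists therefore do not apply to it.

**Our contributions:** For random sources and unions of boundedly many comparable ULAs, we find the threshold of noisy completion from the raw sensor data and attain it in polynomial time (Theorem 1). The key step is a converse, valid for any array geometry, which shows that joint processing cannot avoid the pairing problem (Theorem 2). We then compute the thresholds of nested arrays. We also construct arrays with the same coarray that handle polynomially more sources at a fixed total signal-to-noise ratio (Section IV).

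**Notations:** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\theta|_{\mathbb T}$ be the distance from $\theta$ to $2\pi\mathbb Z$. For a finite $\mathbb V\subset\mathbb Z$, put $\mathbf a_{\mathbb V}(\omega)=(e^{j\omega n})_{n\in\mathbb V}$ and $H_{\mathbb V}(\theta)=|\mathbb V|^{-1}\sum_{n\in\mathbb V}e^{j\theta n}$. Norms are Euclidean or Frobenius, and $[r]=\{1,\dots,r\}$. The constants $c,C>0$ and those in $\lesssim,\asymp$ depend only on the fixed data in (A1) and (A2) below. We assume that $P$ exceeds such a constant.

## II. Problem Formulation

Let $\mathbb S\subset\mathbb U=\{0,\dots,N-1\}$ have $P$ sensors. A source is a pair $z=(\omega,\mathbf x)$ with $\omega\in\mathbb T$ and $\mathbf x\in\mathbb C^L$. The main case is a single snapshot, $L=1$, but any fixed $L$ is allowed. With $\mathbf v_{\mathbb V}(z)=\mathbf a_{\mathbb V}(\omega)\mathbf x^\top$, the physical and virtual measurements are

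$$\mathbf y=\sum_{k=1}^K\mathbf v_{\mathbb S}(z_k)+\mathbf n,\qquad \mathbf y_{\rm full}=\sum_{k=1}^K\mathbf v_{\mathbb U}(z_k).\tag{1}$$

The sources are i.i.d., and the independent noise $\mathbf n$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. We write $\varepsilon=\sigma/\sqrt P$.

**(A1) Sources.** The frequency $\omega$ is uniform and independent of $\mathbf x$. The amplitude satisfies $E\|\mathbf x\|^2=1$ and $0<x_{\min}\le\|\mathbf x\|\le x_{\max}$. Its law is either *circular* (invariant under multiplication by every $e^{j\phi}$) or *real* (supported on $\mathbb R^L$ and invariant under negation). For some $D\ge0$, every $\mathbf x_0$ in its support $\mathcal X$ satisfies
$$\Pr(\|\mathbf x-\mathbf x_0\|\le t)\asymp t^D,\qquad 0<t\le1.$$

Random signs have $D=0$, and uniform phases have $D=1$. For $L=1$, a magnitude whose density is bounded above and below on an interval adds one to $D$. We put $\mathcal Z=\mathbb T\times\mathcal X$.

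**(A2) Array.** For a fixed $r\ge2$, $\mathbb S$ is a disjoint union of ULAs $\mathbb S_i=\{b_i+q_im:0\le m<M_i\}$, $i\in[r]$, with $M_i\gtrsim P$. Moreover,
$$1-|H_{\mathbb S}(\theta)|\gtrsim\min(1,N^2|\theta|_{\mathbb T}^2).$$

The last condition holds whenever $N\asymp P^2$ and the difference set contains $\{0,\dots,\lfloor cN\rfloor\}$. Indeed, $1-|H_{\mathbb S}(\theta)|^2=P^{-2}\sum_{m,n\in\mathbb S}(1-\cos(m-n)\theta)$, and

$$\sum_{l=0}^{n-1}(1-\cos l\theta)\gtrsim n\min(1,n^2|\theta|_{\mathbb T}^2),\qquad n\ge2.\tag{2}$$

Thus (A2) covers nested, coprime and Wichmann [14] arrays with comparable segment lengths.

The normalized minimum mean square error of completion is

$$\mathcal E=\inf_{\widehat{\mathbf y}}\frac{E\|\widehat{\mathbf y}(\mathbf y)-\mathbf y_{\rm full}\|^2}{KN}.$$

Estimators may know $K$, $\sigma$ and the amplitude law. The estimator $\widehat{\mathbf y}=\mathbf 0$ has error $1$. An estimator *locates all sources* if it outputs $K$ frequencies that match the true ones, one to one, within $1/N$.

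**Key Question:** *For which arrays, numbers of sources and noise levels does $\mathcal E$ tend to zero?*

## III. The Threshold for Noisy Completion

For nonempty $I\subset[r]$, let $\mathbb S_I=\bigcup_{i\in I}\mathbb S_i$ and define

$$\Delta_I(z,z')=\frac{\|\mathbf v_{\mathbb S_I}(z)-\mathbf v_{\mathbb S_I}(z')\|}{\sqrt P},\qquad \mu_I(t)=\Pr(\Delta_I(z,z')\le t),$$

where the probability is over two independent sources. Then $\mu_I:=\mu_I(\varepsilon)$ is the probability that they look alike on $\mathbb S_I$ at noise level $\sigma$. The *pairing number* is

$$\Lambda=\max_{\Pi}\ K^{|\Pi|-1}\,\frac{\prod_{I\in\Pi}\mu_I}{\mu_{[r]}},\tag{3}$$

where $\Pi$ ranges over partitions of $[r]$ into at least two blocks.

*Theorem 1:* Assume (A1) and (A2).

(a) If $\varepsilon^2\log P\le c$, then
$$\mathcal E\le C\Big(\Lambda+\varepsilon^2+\frac{K\log^2P}{P}\Big).$$
An estimator using polynomially many arithmetic operations in $P$ attains this bound. It locates all sources with probability at least $1-CK(\Lambda+K\log^2P/P)$.

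(b) Conversely, if $\varepsilon\le c$, then
$$\mathcal E\ge1-C\Big(\Lambda^{-c}+\frac KP\Big).$$

We first give two lemmas. The first also shows how to compute $\Lambda$.

### A. Two Lemmas

Fix $i_0\in I$. Let $\beta_I(t)$ be the normalized measure of the set of $\theta\in\mathbb T$ such that

$$|q_i\theta|_{\mathbb T}\le t/P,\qquad |(b_i-b_{i_0})\theta|_{\mathbb T}\le t\qquad(i\in I).$$

For a real law, we impose the additional constraint $|2b_{i_0}\theta|_{\mathbb T}\le t$.

*Lemma 1:* There is a constant $t_0\in(0,1]$ such that, for every fixed $z\in\mathcal Z$ and $0<t\le t'\le t_0$,

$$\Pr\nolimits_{z'}(\Delta_I(z,z')\le t)\asymp\mu_I(t)\asymp t^D\beta_I(t),\qquad \mu_I(t')\lesssim(t'/t)^{D+2r}\mu_I(t).\tag{4}$$

Furthermore,

$$\Delta_{[r]}(z,z')\asymp\min(1,N|\omega-\omega'|_{\mathbb T})+\|\mathbf x-\mathbf x'\|.\tag{5}$$

Finally, $\mu_{[r]}(t)\asymp t^{D+1}/N$, $\mu_I(t)\lesssim t^{D+1}/P$, and $N\lesssim P^r$.

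*Proof:* Expanding the square gives

$$\frac{\|\mathbf a_{\mathbb V}(u)\boldsymbol\xi^\top-\mathbf a_{\mathbb V}(u')\boldsymbol\xi'^\top\|^2}{|\mathbb V|}\ge2\|\boldsymbol\xi\|\|\boldsymbol\xi'\|\big(1-|H_{\mathbb V}(u-u')|\big).\tag{6}$$

If $\mathbb V\subset\{0,\dots,n-1\}$, the square root of the left side differs from $\|\boldsymbol\xi-\boldsymbol\xi'\|$ by at most $\|\boldsymbol\xi'\|\min(2,n|u-u'|_{\mathbb T})$. These two facts and (A2) give (5). Applying them to each ULA and using (2), we get, with $\theta=\omega'-\omega$,

$$\Delta_I\asymp\|\mathbf x-\mathbf x'e^{jb_{i_0}\theta}\|+\max_{i\in I}\Big[\min(1,P|q_i\theta|_{\mathbb T})+|(b_i-b_{i_0})\theta|_{\mathbb T}\Big].$$

For a circular law, $\mathbf x'e^{jb_{i_0}\theta}$ is independent of $\theta$ and distributed as $\mathbf x'$. For a real law, taking imaginary parts shows that

$$\|\mathbf x-\mathbf x'e^{j\phi}\|\asymp|2\phi|_{\mathbb T}+\|\mathbf x-s\mathbf x'\|,\tag{7}$$

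where $s\in\{\pm1\}$ is nearest to $e^{j\phi}$. Here $s\mathbf x'$ has the same two properties. In both cases, for small $t$, the first probability in (4) lies between $ct^D\beta_I(ct)$ and $Ct^D\beta_I(Ct)$.

We next use the standard pigeonhole argument for Bohr sets [15]. For $\lambda\ge1$, cut each of the at most $2r$ constraint arcs defining $\beta_I(\lambda t)$ into $\lceil2\lambda\rceil$ equal pieces. Each resulting class of $\theta$'s, translated by one of its members, lies in the set defining $\beta_I(t)$. Hence $\beta_I(\lambda t)\lesssim\lambda^{2r}\beta_I(t)$, which proves (4).

The estimate for $\mu_{[r]}$ follows from (5), and that for $\mu_I$ from $\beta_I(t)\le t/P$. Cutting whole circles in the pigeonhole argument gives $\beta_{[r]}(t_0)\gtrsim P^{-r}$, so $N\lesssim P^r$. $\square$

Divide $\mathbb T$ into $32N$ equal arcs $J$, called *cells*. Each has length less than $1/(4N)$. The next lemma is a form of the large sieve [16].

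*Lemma 2:* If $f(\omega)=\mathbf a_{\mathbb U}(\omega)^H\mathbf u/N$, then $\sum_J\sup_J\|f\|^2\lesssim\|\mathbf u\|^2/N$. For all $\theta_k$ and $\mathbf c_k$,

$$\Big\|\sum_k\mathbf a_{\mathbb U}(\theta_k)\mathbf c_k^\top\Big\|^2\lesssim N\sum_J\Big(\sum_{\theta_k\in J}\|\mathbf c_k\|\Big)^2.\tag{8}$$

*Proof:* Sum the inequality $\sup_J\|f\|^2\lesssim N\int_J\|f\|^2+N^{-1}\int_J\|f'\|^2$ over the cells and apply Parseval's identity. Then (8) follows by duality and Cauchy–Schwarz. $\square$

We will also use the fact that the expected number of pairs of sources sharing a cell is $O(K^2/N)$.

### B. Proof of Theorem 1(a)

We may assume $K\log^2P\le P$, since otherwise the zero estimator suffices. We may also assume $\varepsilon\ge P^{-r}$. If this fails, add noise until $\varepsilon=P^{-r}$. By Lemma 1, each term of (3) is then at most $C(K\varepsilon/P)^{|\Pi|-1}N/P\lesssim K/P$, which the claimed bounds absorb.

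Below, small constants $t_1$, $\kappa$ and the constant $c$ of the hypothesis are chosen in that order.

*1) One list per ULA.* Fix $i$ and write $M=M_i$. The data on $\mathbb S_i$ are
$$\mathbf y_m=\sum_k\boldsymbol\xi_ke^{jmu_k}+\mathbf n_m,\qquad u_k=q_i\omega_k,\quad\boldsymbol\xi_k=\mathbf x_ke^{jb_i\omega_k}.$$

Let $g(s)=e^{-1/(1-s^2)}$ on $(-1,1)$ and $g=0$ elsewhere. Its Fourier transform has the standard decay $|\hat g(\zeta)|\lesssim e^{-c\sqrt{|\zeta|}}$. Put $\bar m=m-(M-1)/2$, and take weights $w_m\propto g(2\bar m/M)$ with sum $1$. Then $w_m\lesssim1/M$, and $w_m\asymp 1/M$ on the central half. By Poisson summation and (2), the real function $W(u)=\sum_mw_me^{-j\bar mu}$ satisfies

$$|W(u)|\lesssim e^{-c\sqrt{M|u|_{\mathbb T}}},\qquad1-|W(u)|\gtrsim\min(1,M^2|u|_{\mathbb T}^2).\tag{9}$$

Let $F(u)=\sum_mw_m\mathbf y_me^{-jmu}$. Choose $R=C\log^2P$ so large that the sources with $|u-u_k|_{\mathbb T}>R/M$ contribute at most $\varepsilon^2$ to $F(u)$ in total.

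Take a grid of spacing between $\varepsilon/(2M)$ and $\varepsilon/M$. Repeat the following at most $K$ times:

- Pick the remaining grid point $\hat u$ with the largest $\|F\|$, and stop if $\|F(\hat u)\|<x_{\min}/2$ or no point remains.
- Record the *entry* $\mathbf e=(F(\hat u)e^{jm\hat u})_m$.
- Delete all grid points within $2R/M$ of $\hat u$.

*2) Accuracy of the entries.* Let $\mathcal G$ be the event that, for every ULA and every $u$, both $\sum_mw_m\mathbf n_me^{-jmu}$ and $\sum_mw_m(\bar m/M)\mathbf n_me^{-jmu}$ have norm at most $\kappa$. Their values are Gaussian with variance $O(\varepsilon^2)$. Bernstein's inequality for trigonometric polynomials reduces the suprema to $O(P)$ points, so
$$\Pr(\mathcal G^c)\lesssim Pe^{-c'\kappa^2/\varepsilon^2}\le P^{-2}.$$

For each source, define $Z_k(s)=\sum_mw_m\mathbf n_me^{-jmu_k}e^{-j\bar ms/M}$ and
$$\tau_k=\varepsilon+\max_i\sup_{|s|\le1}\big(\|Z_k(s)\|+\|Z_k'(s)\|\big).$$
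The supremum is at most a constant times $\int_{-1}^1(\|Z_k\|+\|Z_k'\|+\|Z_k''\|)$. Hence, for each fixed $p\ge1$,

$$E[\tau_k^p\mid z_1,\dots,z_K]\le C_p\varepsilon^p.\tag{10}$$

Suppose that $\mathcal G$ holds, so $\tau_k\le\varepsilon+2\kappa$. Every grid point with $\|F\|\ge x_{\min}/2$ lies within $R/M$ of some $u_k$. Distinct entries are more than $2R/M$ apart, so they lie near distinct sources. The limit of $K$ repetitions therefore excludes nothing.

Call $k$ *isolated* if $|u_k-u_l|_{\mathbb T}>4R/M_i$ for all $l\ne k$ in every ULA. The number $K_0$ of other sources satisfies $EK_0\lesssim K^2R/P$.

For isolated $k$, entries near other sources delete no point within $R/M$ of $u_k$. The grid point nearest to $u_k$ has $\|F\|\ge x_{\min}/2$. Thus exactly one entry lies in this neighborhood, and it maximizes $\|F\|$ over the grid points there. We call it the entry of $k$, and write $\hat u=u_k+\hat s/M$.

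In this neighborhood, $\|F(u_k+s/M)\|$ is within $\varepsilon^2$ of $\|\boldsymbol\xi_kW(s/M)+Z_k(s)\|$. Comparing $\hat s$ with the grid point nearest to $s=0$ gives $1-|W(\hat s/M)|\lesssim\kappa+\varepsilon^2$. By (9), $|\hat s|\le1$, and so $W(\hat s/M)\ge1/2$. The same comparison now gives

$$\|\boldsymbol\xi_k+Z_k(0)\|-\|\boldsymbol\xi_kW(\hat s/M)+Z_k(0)\|\le\tau_k|\hat s|+C\tau_k^2.$$

If $\kappa\le x_{\min}/4$, the function $\lambda\mapsto\|\lambda\boldsymbol\xi_k+Z_k(0)\|$ has derivative at least $x_{\min}/3$ on $[1/2,1]$. By (9), the left side is therefore $\gtrsim\hat s^2$. It follows that $|\hat s|\lesssim\tau_k$ and $\|F(\hat u)-\boldsymbol\xi_k\|\lesssim\tau_k$. The entry of $k$ in list $i$ thus satisfies

$$\|\mathbf e-\mathbf v_{\mathbb S_i}(z_k)\|\lesssim\tau_k\sqrt P.\tag{11}$$

*3) Pairing.* Let $\mathcal N$ be an $\varepsilon$-net of $(\mathcal Z,\Delta_{[r]})$. By (5) and (A1), we can take $|\mathcal N|\lesssim N\varepsilon^{-D-1}\asymp1/\mu_{[r]}$. Give each tuple $(\mathbf e_1,\dots,\mathbf e_r)$, with one entry from each list, the cost
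$$\min_{z\in\mathcal N}\max_i\|\mathbf e_i-\mathbf v_{\mathbb S_i}(z)\|/\sqrt P.$$
Scan the tuples in order of increasing cost. Accept a tuple if its cost is at most $t_1$ and none of its entries has been used. Output the minimizers $\hat z$ of the accepted tuples and $\widehat{\mathbf y}=\sum\mathbf v_{\mathbb U}(\hat z)$. Since $N\lesssim P^r$ and $\varepsilon\ge P^{-r}$, this takes polynomially many operations.

On $\mathcal G$, the tuple of an isolated source $k$ has cost $O(\tau_k)\le t_1$. Call $k$ *found* if this tuple is accepted. By (5) and (11), its output then satisfies

$$N|\hat\omega-\omega_k|_{\mathbb T}+\|\hat{\mathbf x}-\mathbf x_k\|\le C\tau_k\le1.\tag{12}$$

Let $K_1$ be the number of sources that are not found. If an isolated $k$ is not found, one of its entries belongs to another accepted tuple, of cost $O(\tau_k)$. Each list has at most $K_0$ entries that do not belong to isolated sources, so at most $rK_0$ accepted tuples contain such an entry. Any other blocking tuple consists of entries of isolated sources $k_1,\dots,k_r$, not all equal and including $k$.

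For any nonconstant index tuple $(k_1,\dots,k_r)$, let $\Pi$ be the partition into blocks of equal indices, with common index $k_I$ on block $I$. Put
$$\rho=\min_{z\in\mathcal N}\max_{I\in\Pi}\Delta_I(z,z_{k_I}).$$
By (11), a blocking tuple satisfies $\rho\le\min(t_0,C\max_i\tau_{k_i})$. Let $K_2$ count all nonconstant index tuples satisfying this inequality. On $\mathcal G$,
$$K_1\le K_0+r(rK_0+K_2).$$

The variable $\rho$ depends only on the sources. By independence, (4) and a union bound over $\mathcal N$,
$$\Pr(\rho\le t)\lesssim(t/\varepsilon)^{C_1}\frac{\prod_{I\in\Pi}\mu_I}{\mu_{[r]}},\qquad\varepsilon\le t\le t_0.$$
Sum over dyadic ranges of $\rho$, using (10) with $p=C_1+1$. Each index tuple is counted with probability $O(\prod_I\mu_I/\mu_{[r]})$. At most $K^{|\Pi|}$ tuples have pattern $\Pi$, so $EK_2\lesssim K\Lambda$ and

$$E[K_1\mathbf 1_{\mathcal G}]\lesssim K\Lambda+K^2\log^2P/P.\tag{13}$$

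If $\mathcal G$ holds and $K_1=0$, all sources are located by (12). This proves the probability bound.

*4) The interpolation error.* On $\mathcal G$, the error has three parts.

First, there are at most $K_1$ outputs that do not belong to found sources. For small $t_1$, (6) and (2) show that each output has $|q_1\hat\omega-\hat u|_{\mathbb T}\le1/M_1$, where $\hat u$ is the frequency of its entry in the first list. Since $q_1M_1\le2N$, the outputs lie in distinct cells. By (8), this part has squared norm $O(NK_1)$.

Second, by (8), the sources that are not found contribute a squared norm of at most $CN$ times the sum of $K_1$ and the number of pairs sharing a cell.

Third, move each found source linearly to its estimate. Isolated frequencies are at least $2R/N$ apart, so they stay in distinct cells. The derivative of the virtual signal along this path is
$$\sum_k\mathbf a_{\mathbb U}(\omega_k)\,\delta\mathbf x_k^\top+\operatorname{diag}(jn)_{n\in\mathbb U}\sum_k\mathbf a_{\mathbb U}(\omega_k)\,\delta\omega_k\,\mathbf x_k^\top,$$
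evaluated at the intermediate parameters. By (8) and (12), its squared norm is $O(N\sum_k\tau_k^2)$.

Outside $\mathcal G$, the squared error is $O(K^2N)$. Taking expectations and using (10) and (13) completes the proof. $\square$

### C. A Converse for Every Array

The following result needs no ULA structure. The idea is to quantize each source separately for each subarray. The noise nearly hides this change, and the quantized data depend only on unordered lists, of which there are too few.

*Theorem 2:* Assume (A1). Split any array $\mathbb S\subset\mathbb U$ into subarrays $\mathbb V_1,\dots,\mathbb V_p$ with at least $M$ sensors each. Let $\sigma\le x_{\min}\sqrt M/2$ and $0<\eta\le1$. Suppose that:

- for each $i$, $\mathcal Z$ is covered by at most $B_i$ measurable sets on each of which $\mathbf v_{\mathbb V_i}$ has diameter at most $\eta\sigma$, where $B_i\ge K$ is an integer;
- every measurable subset of $\mathcal Z$ on which $\mathbf v_{\mathbb S}$ has diameter at most $\sqrt p\,\eta\sigma$ has probability at most $\nu$.

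Put $\Lambda'=K^{p-1}/(\nu\prod_iB_i)$. Then, with a constant depending only on $p$ and $x_{\max}$,

$$1-\mathcal E\lesssim\eta^2+K/M+\Lambda'^{-1/(p+3)}.$$

*Proof:* We may assume $\Lambda'\ge1$.

*1) Quantization.* Choose a measurable half of $\mathcal Z$ containing exactly one point of each pair $(\omega,\pm\mathbf x)$. Partition it using the $i$th cover, choose a representative in each part, and extend by negating amplitudes. This defines a quantizer $Q_i$ with at most $2B_i$ values. On each of its fibers, $\mathbf v_{\mathbb V_i}$ has diameter at most $\eta\sigma$. The errors $\mathbf v_{\mathbb V_i}(z_k)-\mathbf v_{\mathbb V_i}(Q_iz_k)$ are independent over $k$ and have mean zero.

Let $\mathsf P$ be the joint law of the sources and the data. Let $\widetilde{\mathsf P}$ be their law when the data on $\mathbb V_i$ are instead $\sum_k\mathbf v_{\mathbb V_i}(Q_iz_k)$ plus noise. The relative entropy is the expected squared change of the mean divided by $\sigma^2$. Therefore

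$$D_{\rm KL}(\mathsf P\|\widetilde{\mathsf P})\le pK\eta^2.\tag{14}$$

Under $\widetilde{\mathsf P}$, the data are determined by the noise and the multisets $\mathcal L_i=\{Q_iz_k\}_k$.

*2) Counting.* Fix an integer $\ell\ge1$, and let $\mathcal J(\mathbf y)$ be any data-dependent collection of at most $\ell K$ cells. A value of $Q_i$ *meets* $J$ if its fiber contains a point with frequency in $J$. A cell is *clear* if, for each $i$, at most one value occurring in $\mathcal L_i$ meets it. Define

$$\mathcal A=\{z:\ \omega\text{ lies in a clear cell of }\mathcal J(\mathbf y),\ \ Q_iz\in\mathcal L_i\text{ for all }i\}.$$

Points of $\mathcal A$ in the same cell have the same image under every $Q_i$. Hence $\mathcal A$ always has prior mass at most $\ell K\nu$.

Let $X$ count the sources in $\mathcal A$. Under $\widetilde{\mathsf P}$, fix $s$ of the source indices, and condition on the other sources and the noise. The multisets contributed by these $s$ sources have at most
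$$\prod_i\binom{2B_i+s-1}{s}\le\prod_i(3eB_i/s)^s$$
possible values. Each value determines a fixed set $\mathcal A$, into which all $s$ sources fall with probability at most $(\ell K\nu)^s$. A union bound over the values and the index sets gives

$$\widetilde{\mathsf P}(X\ge s)\le\Big[\frac{eK}s\,\ell K\nu\prod_i\frac{3eB_i}s\Big]^s=\Big[C_2\Big(\frac Ks\Big)^{p+1}\frac\ell{\Lambda'}\Big]^s,$$

where $C_2=e(3e)^p$. Put $\delta=(2eC_2\ell/\Lambda')^{1/(p+2)}$. For $s\ge\delta K$, the bracket is at most $\delta/(2e)$. If $\delta\le1$, then
$$\widetilde Ee^X\le e^{\delta K}+\sum_{s\ge1}(\delta/2)^s\le e^{2\delta K}.$$

The Donsker–Varadhan inequality [17] states that $EX\le D_{\rm KL}(\mathsf P\|\widetilde{\mathsf P})+\log\widetilde Ee^X$. With (14), it gives $EX\le(p\eta^2+2\delta)K$. This bound is trivial if $\delta>1$.

*3) Most sources lie in clear cells.* Suppose the cell $J$ of source $k$ is not clear. Then $Q_iz_l$ meets $J$ for some $i$ and some $l\ne k$. By (6) and the bound on $\sigma$, some $\omega\in J$ has $|H_{\mathbb V_i}(\omega-\omega_l)|\ge7/8$. Since $H_{\mathbb V_i}$ is $N$-Lipschitz, $|H_{\mathbb V_i}(\omega_k-\omega_l)|\ge1/2$.

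By Parseval's identity and Markov's inequality, this last event has probability at most $4/M$. Writing $K_J$ for the number of sources in $J$, and adding the pairs that share a cell, we obtain

$$E\sum_{J\in\mathcal J(\mathbf y)}K_J^2\lesssim K(\eta^2+\delta+K/M).\tag{15}$$

*4) The mean square error.* Take $\widehat{\mathbf y}=E[\mathbf y_{\rm full}\mid\mathbf y]$, so that
$$E\|\widehat{\mathbf y}\|^2=\operatorname{Re}E\langle\widehat{\mathbf y},\mathbf y_{\rm full}\rangle=KN(1-\mathcal E).$$
Let $f=\mathbf a_{\mathbb U}^H\widehat{\mathbf y}/N$, $f_J=\sup_J\|f\|$ and $\Phi=\sum_Jf_J^2$. Lemma 2 gives $E\Phi\lesssim K(1-\mathcal E)$.

Let $\mathcal J(\mathbf y)$ consist of the $\ell K$ cells with the largest $f_J$, or of all cells if there are fewer. Every other cell has $f_J^2\le\Phi/(\ell K)$. Thus

$$K(1-\mathcal E)\lesssim E\sum_JK_Jf_J\le E\Big[\Phi^{1/2}\Big(\Big(\sum_{J\in\mathcal J(\mathbf y)}K_J^2\Big)^{1/2}+\sqrt{K/\ell}\Big)\Big].$$

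Cauchy–Schwarz and (15) yield $1-\mathcal E\lesssim\eta^2+\delta+K/M+1/\ell$. Choose $\ell=\lceil\Lambda'^{1/(p+3)}\rceil$. $\square$

*Proof of Theorem 1(b):* We may assume $K\le P$ and $\Lambda\ge1$. Apply Theorem 2 to the subarrays $\mathbb S_I$ of a partition attaining (3). Cover $\mathcal Z$ by $\Delta_I$-balls of radius $\eta\varepsilon/2$ centered at a maximal $\eta\varepsilon/2$-separated set. By (4) and a packing argument, we can take $B_I\asymp\eta^{-D-2r}/\mu_I$. This can be made at least $K$ because $\mu_I\lesssim1/P$. By (4), we can also take $\nu\lesssim\mu_{[r]}$.

Hence $\Lambda'\gtrsim\eta^{C_3}\Lambda$ with $C_3=r(D+2r)$. Choose $\eta=\Lambda^{-1/(2C_3)}$. $\square$

## IV. Thresholds of Nested Arrays and Better Designs

Let $N=M(M+1)$. Choose pairwise coprime integers $M+1=q_2<q_3<\dots<q_r\le2M$, and define

$$\mathbb S^{(r)}=\{0,\dots,M-1\}\cup\bigcup_{i=2}^r\{mq_i-1:1\le m\le N/q_i\}.$$

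The array $\mathbb S^{(2)}$ is the nested array of [4]. For $r=3$ one can take $q_3=M+2$, and for any fixed $r$ and large $M$ one can take primes. The ULAs are disjoint because $q_iq_l>N$ for $i,l\ge2$. All these arrays have the same hole-free difference coarray and $P\asymp M$ sensors, so they satisfy (A2).

Put $d=D+1$ for circular amplitudes and $d=D+2$ for real amplitudes. For $K\le P$ and $1/P\le\varepsilon\le t_0$, we claim that

$$(K\varepsilon^d)^{r-1}P^{2-r}\lesssim\Lambda\lesssim(K\varepsilon^d)^{r-1}P^{2-r}+K/P.\tag{16}$$

Lemma 1 gives $\mu_{\{1\}}\asymp\varepsilon^{D+1}/P$ and $\mu_{[r]}\asymp\varepsilon^{D+1}/P^2$. For $i\ge2$, the constraint $|q_i\theta|_{\mathbb T}\le\varepsilon/P$ defines $q_i$ equally spaced arcs. Since $b_i=q_i-1$, the extra constraint for a real law amounts to $|2\theta|_{\mathbb T}\lesssim\varepsilon$, which keeps a fraction $\asymp\varepsilon$ of them. In both cases $\mu_{\{i\}}\asymp\varepsilon^d/P$. The partition into singletons therefore gives the first term in (16).

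Next suppose that $|q_i\theta|_{\mathbb T}$ and $|q_l\theta|_{\mathbb T}$ are at most $\varepsilon/P$ for some $i\ne l$, where $q_1=1$. The nearest multiples of $2\pi/q_i$ and $2\pi/q_l$ are then less than $2\pi/(q_iq_l)$ apart. By coprimality both are zero, so $|\theta|_{\mathbb T}\lesssim\varepsilon/N$. Thus any block with two ULAs has $\mu_I\lesssim\mu_{[r]}$. Every remaining block contributes a factor $K\mu_I\lesssim K/P$ to (3). This proves (16).

For the nested array, Theorem 1 now reads
$$\mathcal E\lesssim K\varepsilon^d+\varepsilon^2+K\log^2P/P.$$
If $\sigma$ is fixed, the nested array therefore completes its virtual array for any $K=o(P/\log^2P)$, since $d\ge2$. The next theorem shows that the pairing term $K\varepsilon^d$ is unavoidable even when it is small.

*Theorem 3:* Consider the nested array under (A1), with $C/P\le\varepsilon\le c$ and $2\le K\le P$.

(a) $\mathcal E\gtrsim\min(1,K\varepsilon^d)$.

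(b) If $K=o(P)$ and $K^2\varepsilon^d\to\infty$, then for every estimator the probability of locating all sources tends to zero.

*Proof:* Write $\omega_2-\omega_1=\alpha+h/(M+1)$, where $\alpha\in\mathbb T$ is a multiple of $2\pi/(M+1)$ and $h\in(-\pi,\pi]$. Call $(z_1,z_2)$ *swappable* if

$$\alpha\ne0,\qquad\varepsilon/2\le|h|\le\varepsilon,\qquad\|\mathbf x_1-\mathbf x_2e^{-j\alpha}\|\le\varepsilon.$$

This relation is symmetric. Given $z_1$, it has probability $\asymp\varepsilon^d$. For a real law, this uses (7) and $\varepsilon\ge C/P$.

The swap $T$ keeps the amplitudes and sets $\omega_1'=\omega_2-\alpha$ and $\omega_2'=\omega_1+\alpha$. It fixes $\alpha$ and negates $h$, and it is a measure-preserving involution of the swappable pairs.

Each frequency moves by $|h|/(M+1)$, so each inner sensor changes by $O(\varepsilon)$. An outer sensor $n$ has $e^{jn\alpha}=e^{-j\alpha}$, so it changes by
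$$(\mathbf x_2e^{-j\alpha}-\mathbf x_1)e^{jn\omega_1}+(\mathbf x_1e^{j\alpha}-\mathbf x_2)e^{jn\omega_2}.$$
The mean of $\mathbf y$ therefore moves by only $O(\varepsilon\sqrt P)=O(\sigma)$. However, $\omega_1,\omega_2,\omega_1',\omega_2'$ are pairwise at least $\varepsilon M/(2N)$ apart, which is a large multiple of $1/N$.

(a) Fix an estimator and $\theta\in\mathbb T$. For a scene $\mathbf z=(z_1,\dots,z_K)$, let $e(\mathbf z)$ be the conditional mean of $\|\mathbf a_{\mathbb U}(\theta)^H(\widehat{\mathbf y}-\mathbf y_{\rm full})/N\|^2$. Let $\mathcal P$ be the set of swappable pairs with $|\omega_1-\theta|_{\mathbb T}\le1/N$. It is disjoint from $T\mathcal P$ and has probability $\asymp\varepsilon^d/N$.

On $\mathcal P$, the swap changes $\mathbf a_{\mathbb U}(\theta)^H\mathbf y_{\rm full}/N$ by at least $x_{\min}/2$. Indeed, $|H_{\mathbb U}(\omega_1-\theta)|\ge\cos(1/2)$, and the other three terms are small because $|H_{\mathbb U}(\phi)|\le\pi/(N|\phi|_{\mathbb T})$. The two Gaussian data densities have overlap bounded below. Le Cam's two-point argument [17] thus gives $e(\mathbf z)+e(T\mathbf z)\gtrsim1$.

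Let $Y(\mathbf z)$ count the ordered pairs of sources in $\mathcal P\cup T\mathcal P$. By symmetry and invariance under $T$,

$$Ee\ge K(K-1)\,E\Big[\mathbf 1_{\mathcal P}(z_1,z_2)\Big(\frac{e(\mathbf z)}{Y(\mathbf z)}+\frac{e(T\mathbf z)}{Y(T\mathbf z)}\Big)\Big]\gtrsim K^2E\frac{\mathbf 1_{\mathcal P}(z_1,z_2)}{Y(\mathbf z)+Y(T\mathbf z)}.$$

Given $(z_1,z_2)$, the last denominator has mean $O(1+K\varepsilon^d+K^2\varepsilon^d/N)=O(1+K\varepsilon^d)$. Jensen's inequality gives
$$Ee\gtrsim\frac{K^2\varepsilon^d}{N(1+K\varepsilon^d)}.$$
By Parseval's identity, the normalized error is $N/K$ times the average of $Ee$ over $\theta$. This proves (a).

(b) Call a scene *separated* if its frequencies are more than $2/N$ apart. Let $T_{kl}$ swap the pair $\{k,l\}$. If $\mathbf z$ is separated, an output can locate all sources of at most one of the scenes $T_{kl}\mathbf z$. To see this, suppose $k\notin\{k',l'\}$. Then $\omega_k$ occurs in $T_{k'l'}\mathbf z$, but it is more than $2/N$ from every frequency of $T_{kl}\mathbf z$.

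Let $\Sigma$ be the sum of the likelihood ratios $p(\mathbf y\mid T_{kl}\mathbf z)/p(\mathbf y\mid\mathbf z)$ over swappable pairs for which $T_{kl}\mathbf z$ is separated. Changing variables by $T_{kl}$ in each term and using the preceding paragraph gives

$$E\big[\Sigma\cdot\mathbf 1\{\text{all sources are located}\}\big]\le1.\tag{17}$$

The number of swappable pairs has mean $\asymp K^2\varepsilon^d$ and variance $O(K^2\varepsilon^d+K^3\varepsilon^{2d})$, so it concentrates around its mean. Requiring separation removes only a fraction $O(K^2/N)=o(1)$ of that mean. The number of terms in $\Sigma$ therefore tends to infinity in probability.

Given $\mathbf z$, each log-likelihood ratio is Gaussian with bounded mean and variance. For any $\delta>0$, Markov's inequality then shows that at least half of the ratios exceed a constant $c_\delta>0$, with probability at least $1-\delta$. Hence $\Sigma\to\infty$ in probability, and (17) proves (b). $\square$

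We now fix the *total* signal-to-noise ratio $K/\sigma^2$ at a sensor, so that $\varepsilon^2\asymp K/P$.

*Corollary 1:* Assume (A1), fix $K/\sigma^2$ and $r$, and let $P\to\infty$ with $K=o(P)$. Put
$$K_r^\star=P^{\,1-\frac{2}{(d+2)(r-1)}}.$$

1. For the nested array, $\mathcal E\to0$ if and only if $K=o(P^{d/(d+2)})$.
2. For the nested array with $d<4$, the best probability of locating all sources tends to $1$ if $K/P^{d/(d+4)}\to0$, and to $0$ if this ratio tends to infinity.
3. For $\mathbb S^{(r)}$, $\mathcal E\to0$ if $K/K_r^\star\to0$, and $\mathcal E\to1$ if $K/K_r^\star\to\infty$.
4. For circular amplitudes, every array of $r$ ULAs satisfying (A2) with $N\gtrsim P^2$ has $\mathcal E\to1$ if $K/K_r^\star\to\infty$. Thus $\mathbb S^{(r)}$ is order-optimal in this class.

*Proof:* We have $(K\varepsilon^d)^{r-1}P^{2-r}\asymp(K/K_r^\star)^{(r-1)(d+2)/2}$. Since $K_r^\star\le P^{1-c}$, Theorem 1 and (16) give item 3. Theorem 3(a) then gives item 1.

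For item 2, note that $K^2\varepsilon^d\asymp(K/P^{d/(d+4)})^{(d+4)/2}$. When $d<4$, we have $K^2\log^2P/P\to0$ below this threshold. Apply Theorems 1(a) and 3(b).

For item 4, Lemma 1 gives $\mu_{\{i\}}\asymp\varepsilon^d/P$ for every ULA. The partition into singletons yields $\Lambda\gtrsim(K\varepsilon^d)^{r-1}N/P^r$, and Theorem 1(b) applies. $\square$

The table lists the single-snapshot thresholds at fixed total signal-to-noise ratio.

| Amplitudes (random signs or uniform phases) | Nested: locating all sources | Nested: completion | $\mathbb S^{(3)}$: completion |
|---|---|---|---|
| Equal magnitudes ($d=2$) | $P^{1/3}$ | $P^{1/2}$ | $P^{3/4}$ |
| Magnitudes with a density as in (A1) ($d=3$) | $P^{3/7}$ | $P^{3/5}$ | $P^{4/5}$ |

In the first row, Theorems 1 and 3 also give the order of the nested error: $\mathcal E\asymp\min(1,K^2/P)$ for $\log^2P\le K=o(P)$. With $L$ independent snapshots of the complex amplitudes in the second row, $d=2L+1$, and the nested completion threshold is $P^{(2L+1)/(2L+3)}$. No fixed number of snapshots makes it linear in $P$.

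## V. Conclusion

For random sources and arrays satisfying (A1) and (A2), the pairing number governs noisy virtual array completion whenever $K=o(P/\log^2P)$ and $\sigma^2=o(P/\log P)$. The converse applies to all estimators, including rank minimization and its relaxations. At a fixed total signal-to-noise ratio, arrays with the same aperture, the same coarray and the same order of sensors can have thresholds that differ by a power of $P$.

The thresholds are determined up to constants, and we report no numerical experiments. The limiting error when $\Lambda\asymp1$ remains open, as does an estimator matching Theorem 2 for arrays without ULA structure.
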